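# THE CONCAVE COST FLOW PROBLEM WITH $k$ NONLINEAR ARCS ON PLANAR AND MINOR-FREE NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the single source uncapacitated minimum concave cost flow problem with $k$ nonlinear arcs, on a network of size $n$ that excludes a fixed minor. If the demands are integers of total at most $n^b$, where $1\le b\le k$, the problem is solved exactly with $n^{O(\sqrt{kb})}$ operations and function evaluations. Under the Exponential Time Hypothesis this exponent is optimal for deterministic algorithms, up to a constant factor, for all such $k$ and $b$ and already on planar networks.

*Key words and phrases.* Concave cost flow, nonlinear arcs, excluded minor, Voronoi diagram, Exponential Time Hypothesis.

## 1. The Problem

Let $G=(V,E)$ be a directed graph with a source $s$, and put $n=|V|+|E|$. Every node $v\ne s$ has a demand $d_v\ge0$. The total demand is $D$, and $d_s=-D$. Every arc $a$ has a nondecreasing concave cost $g_a:R_+\to R_+$ with $g_a(0)=0$. The problem is

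$$\min\ f(x)=\sum_{a\in E}g_a(x_a)\quad\text{s.t.}\quad \sum_{a\text{ enters }v}x_a-\sum_{a\text{ leaves }v}x_a=d_v\ \ (v\in V),\qquad x\ge0. \tag{1}$$

An arc is either *linear*, with a given unit cost, or *nonlinear*, in which case an oracle returns the values of $g_a$. Problem (1) with at most $k$ nonlinear arcs is denoted by FP($k$).

Problem (1) is NP-hard. Polynomial algorithms for FP(1) were found by Guisewite and Pardalos [7] and by Klinz and Tuy [9]. Tuy, Ghannadan, Migdalas and Värbrand [15], [16] proved that FP($k$) is strongly polynomial for every fixed $k$. Tuy [14] gave a short proof of this, in which the sinks are sorted once for each pair of supply points. His algorithm takes $n^{O(k^2)}$ steps, and listing only the nonempty cells of his parametric problem reduces this to $n^{O(k)}$. Other tractable cases restrict the position of the sinks in a planar network or a grid [4], [1].

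The question behind [14] is how the complexity of (1) depends on $k$. To our knowledge no exponent $o(k)$ has been obtained for FP($k$), even on planar networks with unit demands. We determine the order of the exponent on planar networks and on every larger class defined by excluded minors. It depends on the size of the demands as well as on $k$.

Minors, connectivity and adjacency always refer to the underlying undirected graph, source included.

**Theorem 1.** *Fix a graph $H$. Suppose that $G$ has no $H$ minor, that the demands are integers, and that $D\le n^b$, where $1\le b\le k$ are given integers. Among the feasible flows that use at most $k$ nonlinear arcs, if there are any, a cheapest one can be found deterministically with $n^{O(\sqrt{kb})}$ operations and evaluations. The constant in the exponent depends only on $H$.*

In particular FP($k$) is solved within this bound, which is $n^{O(\sqrt k)}$ for polynomially bounded integer demands. The theorem covers production-transportation problems with $k$ factories, separable concave production costs and a planar distribution network, since adding a source to a planar graph creates no $K_6$ minor. The total number of nonlinear arcs is not restricted. Hence the theorem also gives an $n^{O(\sqrt k)}$ algorithm for the $k$-median problem with unit weights on $H$-minor-free graphs.

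**Theorem 2.** *Fix integers $1\le b\le k$, and consider* FP($k$) *on planar networks with integer demands and $D\le n^b$.*

(i) *Every deterministic algorithm makes $\Omega(n^{b/2})$ evaluations on some instances of arbitrarily large size $n$.*

(ii) *Assume the Exponential Time Hypothesis* (ETH) [8]. *There is $\gamma>0$, independent of $k$ and $b$, such that no deterministic algorithm solves the problem with $O(n^{\gamma\sqrt{kb}})$ bit operations and evaluations.*

*Both statements hold for instances whose costs at the integers of $[0,D]$ are integers bounded by a polynomial in $n$.*

Thus, under ETH, the best exponent is $\Theta(\sqrt{kb})$ on every minor-closed class that contains the planar graphs but not all graphs. Part (i) with $b=k$ shows unconditionally that the bound on the demands cannot be dropped: a deterministic strongly polynomial algorithm has exponent at least $k/2$, even on planar networks.

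The closest earlier result is due to Marx and Pilipczuk [12]. They solve planar facility location problems in time $n^{O(\sqrt k)}$ by guessing a separator of the Voronoi diagram of an optimal solution, and we take this idea from them. Their separators are closed curves in the plane. Ours are unions of subtrees described by the pairwise orderings of [14], and need no embedding. In FP($k$) the cells also feed one another, and guessing the flow of every cell on a separator would give the exponent $b\sqrt k$. We obtain $\sqrt{kb}$ by separating along groups of about $b$ cells.

The removal of apex vertices follows [6] and [3], and the final recursion is a restricted form of send-and-split [4].

## 2. Cells of the Linearized Problem

In Sections 2–4 all constants depend only on $H$. We use four known facts. An *apex graph* is a graph that becomes planar when one vertex is deleted. The *torso* of a bag of a tree decomposition is the graph induced by the bag, with its intersection with each neighbouring bag made into a clique.

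- **(F1)** [10] A simple $H$-minor-free graph with $m$ vertices has at most $cm$ edges, for a constant $c$.
- **(F2)** [13], [6] There are a constant $h$ and an apex graph $H'$ with the following property. Every $H$-minor-free graph has a tree decomposition in which each torso becomes $H'$-minor-free after at most $h$ vertices are deleted.
- **(F3)** [5] A connected $H'$-minor-free graph with a dominating set of size $m$ has treewidth $O(\sqrt m)$.
- **(F4)** Given nonempty connected vertex sets, any two of which have a connected union, every tree decomposition has a bag that meets them all. This is the Helly property of subtrees of a tree.

We may assume that $G$ is connected. If two adjacent nodes are not joined by a linear arc in some direction, we add an *artificial* linear arc. Its unit cost is a symbol $\omega$ that exceeds every real number, and lengths are compared lexicographically. The algorithm will reject flows that use artificial arcs.

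A *code* of length $\ell$ is a sequence of $\ell$ integers from $\{0,\dots,n\}$. Whenever we say that an object has a code, we give a rule that recovers it in polynomial time from the code, the graph, the linear costs and the demands. One symbol names a node or an arc, and $O(b)$ symbols name an integer in $[-D,D]$.

Let $K$ be a component of $G-A$, where $|A|\le h$. For each $r\in K$ compute, by a fixed rule, a shortest path arborescence $T^K_r$ from $r$ along the linear arcs of $K$. Denote the distances by $\delta^K(r,v)$.

Suppose that *roots* $r_i\in K$ and *prices* $\tau_i$ are given for $i$ in an ordered set $I$. The *cell* $V_i^{K,I}$ consists of the nodes $v\in K$ for which $i$ is the least index minimizing $\tau_i+\delta^K(r_i,v)$.

**Proposition 1.** (a) *A nonempty cell $V_i^{K,I}$ induces a subtree of $T^K_{r_i}$ containing $r_i$. We call it the cell tree.*

(b) *Let $S$ be a component of a cell tree from which at most two nodes have been deleted. If $S$ has neighbours in $m$ other cells, then $S$ has a code of length $O(m+1)$.*

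*Proof.* Let $P_{ij}$ be the set of nodes that prefer $i$ to $j$, with ties going to the smaller index. Then $V_i^{K,I}=\bigcap_{j\ne i}P_{ij}$. Membership in $P_{ij}$ means that

$$\delta^K(r_i,v)-\delta^K(r_j,v) \tag{2}$$

lies weakly, or strictly, below a threshold. By the triangle inequality, (2) does not increase when $v$ is replaced by its parent in $T^K_{r_i}$. This proves (a).

As in [14], $P_{ij}$ is an initial segment of the nodes sorted by (2). Once $K$ is known, it is therefore determined by $r_i$, $r_j$ and its cardinality.

Let $J$ index the other cells adjacent to $S$. Restrict $T^K_{r_i}$ to $\bigcap_{j\in J}P_{ij}$ and remove the deleted nodes. The resulting forest contains $S$. A neighbour of $S$ in $T^K_{r_i}$ is either a deleted node or a member of a cell $j\in J$, and in the second case it lies outside $P_{ij}$. Hence $S$ is a component of this forest. Its code lists $A$, $r_i$, the deleted nodes, one node of $S$, and the pairs $(r_j,|P_{ij}|)$ for $j\in J$. □

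Now fix a feasible flow $x^0$ of the original network that uses at most $k$ nonlinear arcs.

**Proposition 2.** *There are nonlinear arcs $e_j=(u_j,r_j)$, $j=1,\dots,k'$, with $k'\le k$, and prices for the roots $r_0=s,r_1,\dots,r_{k'}$, such that the cells $V_0,\dots,V_{k'}$ in $G$ have the following properties.*

(a) *Every cell is nonempty, and $u_j$ lies in a cell of index less than $j$.*

(b) *The cell trees and the arcs $e_j$ form a spanning arborescence rooted at $s$. The feasible flow $x$ on it uses no artificial arc, and $f(x)\le f(x^0)$.*

*Proof.* Let $e_j=(u_j,r_j)$ be the nonlinear arcs used by $x^0$, and ignore the other nonlinear arcs. Give $e_j$ the length $t_j\ge0$, a supergradient of its cost at $x^0_{e_j}>0$. Let $\pi(v)$ be the resulting distance from $s$. Put $\tau_0=0$ and $\tau_j=\pi(u_j)+t_j$. Considering the last nonlinear arc of a shortest path gives

$$\pi(v)=\min_i\{\tau_i+\delta^G(r_i,v)\}.$$

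Number the arcs $e_j$ by nondecreasing depth of $u_j$ in a shortest path arborescence. For $v=u_j$ the minimum is then attained at an index less than $j$. Discard the indices with empty cells and renumber. The other cells do not change, and (a) follows.

By (a), the cell trees and the arcs $e_j$ form an arborescence. Induction on $i$ shows that its path to $v\in V_i$ has length $\pi(v)$. Thus $x$ minimizes the linearized cost, and in particular it avoids the artificial arcs. The supergradient inequalities give $f(x)\le f(x^0)$. □

We keep these cells, roots and prices until the end of Section 4. Deleting nodes outside $V_i$, or deleting rival roots, can only enlarge the cell $i$. So

$$V_i\subseteq V_i^{K,I}\qquad\text{whenever } i\in I\text{ and }V_i\subseteq K. \tag{3}$$

Put $U_i=V_i\cup\{r_j\mid u_j\in V_i\}$. These sets are connected, and each node lies in at most two of them. For $X\subseteq V$ define

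$$R(X)=\{i\mid U_i\cap X\ne\emptyset\},\qquad \partial X=\{i\in R(X)\mid U_i\not\subseteq X\}.$$

Write $y_j=x_{e_j}$. Let $x^X$ be the sum of the following shipments:

- for each $v\in X\setminus\{s\}$, the amount $d_v$ from the root of its cell to $v$, along the cell tree;
- for each $j\ge1$ with $r_j\in X$, the amount $y_j$ from the root of the cell containing $u_j$ to $u_j$, along the cell tree, and then through $e_j$.

Then $x^V=x$. Each nonlinear arc occurs in at most one shipment, so both $x^X$ and $f(x^X)$ are additive over disjoint sets $X$.

Let $\mu^X$ be the vector of net inflows of $x^X$. Its entries are integers in $[-D,D]$. With $y_0=D$ we have

$$y_i=\sum_{v\in V_i\setminus\{s\}}d_v+\sum_{j:\,u_j\in V_i}y_j . \tag{4}$$

Consequently, except at the roots $r_i$ with $i\in\partial X$,

$$\mu^X_v=d_v\ \ (v\in X),\qquad \mu^X_v=0\ \ (v\notin X). \tag{5}$$

## 3. Splitting a Set of Nodes

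For $Z\subseteq V$, we call $Z$ and the components of $G-Z$ the *parts* defined by $Z$.

**Proposition 3.** *There is a constant $C$ with the following property. If $q=|R(X)|>Cb$, then there are a set $Z\subseteq V$ with a code of length $O(\sqrt{qb})$ and a set $R_0$ of $O(\sqrt{q/b})$ indices such that*

(a) *for each $i\notin R_0$, the set $U_i\cap X$ lies in a single part;*

(b) *$|R(X\cap P)|\le 3q/4$ for every part $P$.*

*Proof.* Write $R=R(X)$. Call a connected set of nodes *heavy* if it contains more than $q/2$ of the roots $r_i$, $i\in R$. Any two heavy sets intersect.

*Step 1: removing apex vertices.* By (F4), some bag $W$ of the decomposition in (F2) meets every heavy set. Choose $A\subseteq W$ with $|A|\le h$ such that the torso of $W$ minus $A$ is $H'$-minor-free.

Let $R_1$ consist of the $i\in R$ for which $U_i$ meets $A$. Let $R_2$ consist of the $i$ for which $u_j\in V_i$ for some $j\in R_1$. Each of these sets has at most $2h$ elements.

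For $i\in R\setminus R_1$, the set $U_i$ lies in the component of $G-A$ that contains $r_i$. If no component is heavy, $Z=A$ and $R_0=R_1$ satisfy (a) and (b), provided $C\ge8h$. Otherwise let $K$ be the heavy component. Put

$$I=\{i\in R\setminus R_1\mid r_i\in K\},\qquad V_i'=V_i^{K,I}.$$

The set $I$ is nonempty, and $V_i\subseteq V_i'$ for $i\in I$ by (3).

*Step 2: a spanning tree.* Take the trees of the cells $V_i'$, together with the edges $u_jr_j$ for which $j\in I$ and $u_j\in V_i$ for some $i\in I$. Each such edge joins the cell $j$ to a cell of smaller index, so we obtain a forest. Extend it to a spanning tree $F$ of $K$.

For $i\in I$, the set

$$U_i'=V_i'\cup\{r_j\mid j\in I,\ u_j\in V_i\}$$

induces a subtree of $F$. Each node lies in at most two of these sets. Moreover,

$$U_i\cap X\subseteq U_i'\qquad (i\in I\setminus R_2). \tag{6}$$

Indeed, if $u_j\in V_i$ and $r_j\in X$, then $j\in R\setminus R_1$ and $r_j\in U_i\subseteq K$, so that $j\in I$.

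*Step 3: blocks.* The *fragments* of a subtree of $F$ are its nonempty intersections with the cells $V_i'$. A fragment adjacent in $K$ to $m$ other cells has weight $m+1$. The weight of a subtree is the total weight of its fragments. Put $\theta=(2c+1)(b+1)$.

Root $F$ and visit its nodes from the leaves upwards. Let $S_v$ consist of $v$ and of the sets $S_u$ of its unmarked children $u$. Mark $v$ if the weight of $S_v$ exceeds $\theta$.

Suppose that $p$ nodes get marked. Cutting the edges above the marked nodes and the edges between cells divides $F$ into at most $p+q$ subtrees. These include all fragments of the sets $S_v$ with $v$ marked. Contract these subtrees in $K$ and apply (F1). Each edge of the contracted graph contributes at most two to the total weight, so

$$p\,\theta\le(2c+1)(p+q),\qquad\text{that is,}\qquad p\le q/b.$$

Let $Y$ consist of the marked nodes, the root of $F$, and the lowest common ancestors of pairs of them. Then $|Y|\le2(p+1)\le4q/b$. Every component of $F-Y$ has weight at most $\theta$, and is joined in $F$ to one or two nodes of $Y$.

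We call these components, and the single nodes of $Y$, *blocks*. A block meets at most $\theta$ cells. By Proposition 1(b), applied to its fragments, it has a code of length $O(b)$.

*Step 4: choosing blocks.* The neighbours of a component of $G-W$ form a clique in the torso. Hence a connected subset of $K$ meets $W$ in a set that is empty or connected in the torso minus $A$. Restrict the torso to $K\cap W$, and contract $B\cap W$ for every block $B$ that meets $W$. This gives a connected $H'$-minor-free graph $Q$.

We claim that $Q$ has a dominating set of size at most $|Y|$. Every block is a node $y\in Y$ or is adjacent to one. If $y\in W$, then $\{y\}$ dominates in $Q$ the blocks that are adjacent to $y$ and meet $W$. If $y\notin W$, each of these blocks contains a neighbour of the component of $G-W$ containing $y$. They therefore form a clique in $Q$, and one of them dominates the others. This proves the claim.

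By (F3), $Q$ has treewidth $O(\sqrt{q/b})$. For a heavy set $S\subseteq K$, the image of $S\cap W$ in $Q$ is nonempty and connected. The union of two heavy sets is heavy. Thus (F4) provides $O(\sqrt{q/b})$ blocks whose union meets every heavy subset of $K$.

Let $Z$ be the union of $A$ and these blocks. It has a code of length $O(\sqrt{qb})$, and no component of $G-Z$ is heavy.

*Step 5: verification.* Let $R_0$ consist of $R_1$, $R_2$, and the $i\in I$ for which $U_i'$ meets a chosen block without being contained in it. In the last case $U_i'$ contains an edge of $F$ leaving the block, and so contains one of at most two nodes of $Y$. Each chosen block therefore accounts for at most four indices, and $|R_0|=O(\sqrt{q/b})$.

Let $i\in R\setminus R_0$. If $i\notin I$, then $U_i$ lies in a component of $G-A$ other than $K$, and this component is a part. If $i\in I$, the connected set $U_i'$ lies in $Z$ or avoids $Z$, and (6) applies. In both cases $U_i\cap X$ lies in the part that contains $r_i$. This proves (a).

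A component of $G-Z$ contains at most $q/2$ of the roots $r_i$, $i\in R\setminus R_0$. The set $Z$ contains $O(\theta\sqrt{q/b})=O(\sqrt{qb})$ of them. If $C$ is large enough, this number is also at most $q/2$, and $|R_0|\le q/4$. This proves (b). □

## 4. Construction of the Optimal Flow

We build a collection $\mathcal X$ of node sets, starting with $V$. If the current set $X$ has $|R(X)|\le Cb$, we call it *elementary* and stop. Otherwise we apply Proposition 3 and list the parts $P_1,P_2,\dots$ in the order of their first nodes. We put the nonempty sets

$$X\cap P_l,\qquad X\cap(P_1\cup\dots\cup P_l) \tag{7}$$

into $\mathcal X$, and continue with each $X\cap P_l$. Every member of $\mathcal X$ is elementary or is the disjoint union of two smaller members.

**Proposition 4.** *For every $X\in\mathcal X$, the vector $\mu^X$ has a code of length $O(\sqrt{kb})$. If $X$ is elementary, so has the flow $x^X$.*

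*Proof.* A set $X'$ in (7) is coded by the codes of $X$ and $Z$ and two more symbols. By Proposition 3(a), $\partial X'\subseteq\partial X\cup R_0$. At depth $j$ of the construction we have $q\le(3/4)^j(k+1)$. Summing two geometric series shows that every $X\in\mathcal X$ has a code of length $O(\sqrt{kb})$, and that $|\partial X|=O(\sqrt{k/b})$.

By (5), $\mu^X$ is determined by $X$ and $|\partial X|$ further entries. Each of these takes $O(b)$ symbols. This proves the first assertion.

Let $X$ be elementary, and put $I=R(X)$. By (3), $X\cap V_i=X\cap V_i^{G,I}$ for $i\in I$. By (F1) and Proposition 1(b), the cells $V_i^{G,I}$ and their roots have codes of total length $O(|I|)=O(b)$. Together with $X$, they determine the shipments of the first kind.

For every $j\ge1$ with $r_j\in X$, record $e_j$ and the root of the cell containing $u_j$. Record $y_j$ only if $j\in\partial X$. For the remaining $j$ we have $U_j\subseteq X$, and (4) gives $y_j$ in decreasing order of $j$. This takes $O(b+b|\partial X|)=O(\sqrt{kb})$ symbols. □

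The collection $\mathcal X$ depends on the unknown flow $x^0$, but the decoding rules do not. The algorithm is therefore as follows.

1) Decode all codes up to the length given by Proposition 4. This yields a list $\mathcal M$ of vectors and a list of candidate flows. Keep the flows that are nonnegative and avoid artificial arcs.

2) For each $\mu\in\mathcal M$ and $j\in\{0,\dots,k\}$, store the cheapest of these flows that has net inflow $\mu$ and uses at most $j$ nonlinear arcs, if there is one.

3) Repeat $n$ times: form the sums of all pairs of stored flows, and use them to fill or improve the entries.

4) Return the entry $(d,k)$.

*Proof of Theorem 1.* There are $n^{O(\sqrt{kb})}$ codes, and the work is polynomial in their number. A returned flow is feasible and uses at most $k$ nonlinear arcs.

Since $g_a$ is concave and $g_a(0)=0$, we have $f(x'+x'')\le f(x')+f(x'')$. Let $k_X$ be the number of $j\ge1$ with $r_j\in X$. We claim that, for $X\in\mathcal X$, the entry $(\mu^X,k_X)$ costs at most $f(x^X)$ after $|X|$ rounds.

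For elementary $X$ this follows from Proposition 4. For the other sets it follows by induction on $|X|$, since $\mu^X$, $k_X$ and $f(x^X)$ are additive.

Taking $X=V$, the output costs at most $f(x)\le f(x^0)$. Here $x^0$ was an arbitrary feasible flow using at most $k$ nonlinear arcs. □

## 5. Lower Bounds on Planar Networks

Each network in this section consists of an arborescence rooted at $s$, whose arcs we call *supply arcs*, and of sinks. Every sink is entered by two linear arcs from nodes of the arborescence.

The feasible flows then form a box. Its vertices are the *pure* flows, in which each sink uses only one of its arcs. By concavity, every optimal flow is a convex combination of optimal pure flows.

The *deviation* of a flow value is its difference from the value obtained when every demand is split equally between its two arcs. On supply arcs these reference values will be integers. A supply arc will have cost zero, or cost

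$$-\lambda y^2+\chi(y) \tag{8}$$

at integer deviations $y$, interpolated linearly. Here $\lambda$ is a positive integer and $\chi$ takes values in $\{0,1\}$. The second differences of (8) are nonpositive, so this cost is concave.

We allow additive constants and decreasing costs, because they can be removed. Take a topological numbering $\rho$ of the nodes, and add $\Lambda(\rho(v)-\rho(u))x_a$ to the cost of each arc $a=(u,v)$. This changes $f$ by a constant. For a large integer $\Lambda$ all costs become nondecreasing on $[0,D]$. Finally subtract $g_a(0)$, and continue the nonlinear costs as constants beyond $D$.

A *link* from $u$ to $v$ is a piece of such a network that is attached to the rest only at $u$ and $v$, and is drawn in a disc with $u$ and $v$ on the boundary. It *draws* $z$ if the amounts that it takes from $u$ and from $v$ deviate by $z$ and $-z$.

The next construction, whose nesting is in the spirit of Zadeh's network [17], gives a small link with very many possible draws.

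**Proposition 5.** *Let $L,\beta\ge1$ be integers and $N_\beta=(2L+1)^\beta$. There is a link of size $O(\beta L)$, with $2\beta-2$ nonlinear arcs, at least $2L$ sinks and total demand at most $2N_\beta$, such that:*

(a) *under every pure flow it draws an integer $z$ with $|z|<N_\beta/2$, at cost at least $z^2$;*

(b) *every such integer can be drawn at cost exactly $z^2$.*

*Proof.* A *plain link of step* $\sigma$ consists of $2L$ sinks of demand $\sigma$. The $l$-th sink has unit cost $\sigma(2l-2L-1)$ from $u$ and $0$ from $v$. We add the constant $\sigma^2L^2$.

If $L+j$ sinks are served from $u$, the link draws $\sigma j$. The cheapest choice is the first $L+j$ sinks, and it costs $(\sigma j)^2$. The plain link of step 1 settles the case $\beta=1$.

To pass from $\beta$ to $\beta+1$, introduce supply arcs $(u,u_1)$ and $(u,u_2)$, each of cost $-y^2$. Add three links:

- the link of order $\beta$ from $u_1$ to $v$, with costs doubled, drawing $z$;
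- a plain link of step $N_\beta$ from $u_2$ to $v$, with costs tripled, drawing $z'$;
- a plain link of step $N_\beta$ from $u_1$ to $u_2$, with costs tripled, drawing $w$.

These five elements form the quadrilateral $u\,u_1\,v\,u_2$ with a diagonal, so the result is a link. It draws $z+z'$, and its cost is at least

$$2z^2+3z'^2+3w^2-(z+w)^2-(z'-w)^2=(z+z')^2+(w+z')(w+z'-2z).$$

Now $w+z'$ is a multiple of $N_\beta$, and $|2z|<N_\beta$. So the last product is nonnegative, and it vanishes for $w=-z'$. The sums $z+z'$ are exactly the integers of absolute value less than $N_{\beta+1}/2$. The total demand has grown by $4LN_\beta=2(N_{\beta+1}-N_\beta)$. □

A network whose sinks belong to $J$ such links has $n\ge6LJ$. Therefore

$$D\le2J(2L+1)^\beta\le n^\beta. \tag{9}$$

*Proof of Theorem 2*(i). Let $\beta=\lceil b/2\rceil$. Take a supply arc $(s,u)$ of cost $-y^2+\chi(y)$ and a link of order $\beta$ from $u$ to $s$. There are $2\beta-1\le k$ nonlinear arcs, $n=\Theta(L)$, and $D\le n^b$ by (9).

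For each integer $z_0$ with $|z_0|\le N_\beta/4$, consider the instance in which $\chi$ vanishes only at $z_0$. By Proposition 5, all its optimal flows have deviation $z_0$ on $(s,u)$. Its costs differ from those for $\chi\equiv1$ only at deviations in $(z_0-1,z_0+1)$.

Run the algorithm with $\chi\equiv1$. Each evaluation falls into at most two of these intervals. If two intervals receive no evaluation, the algorithm returns the same flow for both corresponding instances, and is wrong on one of them. Hence it makes $\Omega(N_\beta)=\Omega(n^{\beta})$ evaluations. □

*Proof of Theorem 2*(ii). ETH implies that, for some $\varepsilon>0$, 3-colourability of graphs with $\nu$ vertices cannot be decided in time $O(2^{\varepsilon\nu})$ [8]. Put $p=\lfloor\sqrt{k/(48b)}\rfloor$. If $p$ is less than a constant $p_0\ge2$, to be chosen below, then $\sqrt{kb}=O(b)$ and (i) suffices. So let $p\ge p_0$.

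*The board.* We use the grid tiling scheme of Marx [11]; see also [2, Chapter 14]. Divide the $\nu$ vertices into $p$ groups of size at most $\lceil\nu/p\rceil$. The square $(i,j)$ of a $p\times p$ chessboard is to receive a pair, consisting of a colouring of group $i$ and a colouring of group $j$.

The pair is *admissible* if it properly colours the union of the two groups; for $i=j$ its two colourings must coincide. Horizontal neighbours must agree in the first colouring, and vertical neighbours in the second. An admissible choice with these agreements exists exactly when the graph is 3-colourable.

Write the pairs in base 3 as integers in $[0,N)$, where $N=9^{\lceil\nu/p\rceil}$. The *allowed values* of a black square are its admissible numbers. Those of a white square are $N$ times its admissible numbers. For two adjacent squares, the sum of two allowed values determines both.

All links below have order $b$, with $L$ least such that $N_b>6N^2$.

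*The walls.* Place $s$ at the upper left corner. Run supply arcs of cost zero from it along the top and left borders. On each side common to two squares put a *wall*, that is, a path $v\to v'\to v''$ of two supply arcs. Horizontal walls run from left to right between corners. Vertical walls start at their upper corner and stop just short of the lower one. This is a plane arborescence.

Give $(v,v',v'')$ the coefficients $(-1,0,1)$ in the adjacent black square, and $(-1,2,-1)$ in the adjacent white square.

*The rings.* In each square, list the nodes of its walls in cyclic order as $v_1,\dots,v_m$, wall by wall. Here $m\le12$, and a corner may occur twice. Let $c_1,\dots,c_m$ be their coefficients, and put

$$\ell_{2i-1}=1,\qquad \ell_{2i}=2+c_1+\dots+c_i\in\{1,2,3\},$$

with indices modulo $2m$.

Place nodes $o_1,\dots,o_{2m}$ on a circle inside the square. Add supply arcs from $v_i$ to $o_{2i-1}$ and to $o_{2i}$. Join $o_j$ and $o_{j+1}$ by a link from the even-numbered to the odd-numbered node, and let $z_j$ be its draw. The network remains planar.

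The arc entering $o_j$ has deviation $(-1)^j(z_{j-1}+z_j)$. So the amount taken from $v_i$ deviates by $z_{2i}-z_{2i-2}$. We use the identity

$$(\ell_jz_{j-1}-\ell_{j-1}z_j)^2=(\ell_{j-1}+\ell_j)(\ell_jz_{j-1}^2+\ell_{j-1}z_j^2)-\ell_{j-1}\ell_j(z_{j-1}+z_j)^2. \tag{10}$$

Call $z=z_1$ the *value* of the square. All the terms (10) of the square vanish exactly when $z_j=\ell_jz$ for every $j$. In that case the amount taken from $v_i$ deviates by $c_iz$.

*The costs.* For a wall, let $z$ and $z'$ be the values of its black and white squares, and let $y_1,y_2$ be the deviations on its two arcs. With $M=4p^2D^2+1$, define

$$\Phi=M\sum_{\text{squares}}\sum_j(\ell_jz_{j-1}-\ell_{j-1}z_j)^2+\sum_{\text{walls}}\big(2z^2+2z'^2-y_1^2-y_2^2\big).$$

By (10), $\Phi$ is a combination of squared draws with positive integer coefficients and of squared deviations of supply arcs with negative integer coefficients. Multiply the costs of each link by its coefficient. Give each ring arc and wall arc the corresponding cost (8).

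We take $\chi\equiv0$, with two exceptions:

- on the arc entering $o_2$, $\chi(y)=0$ exactly when $y/(1+\ell_2)$ is an allowed value of the square;
- on the first arc of a wall, $\chi(y)=0$ exactly when $y$ is the sum of allowed values of its two squares that agree as required.

By Proposition 5, a pure flow costs at least $\Phi+\sum\chi$. Equality can be attained for any prescribed integer draws of absolute value at most $3N^2$.

If some term (10) is nonzero, then $\Phi\ge M-4p^2D^2=1$, because there are at most $2p^2$ walls.

Suppose now that all terms (10) vanish. The deviations of the amounts taken from the three nodes of a wall, on account of that wall, add up to zero. They therefore affect no wall arc outside it. Hence $y_1=z+z'$ and $y_2=z-z'$, which gives $\Phi=0$. Moreover $\sum\chi=0$ exactly when the values of the squares solve the board problem.

It follows that the optimal cost is $0$ if the graph is 3-colourable, and at least $1$ otherwise.

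*The size.* The number of nonlinear arcs is at most $p^2(24(2b-2)+24+4)\le48bp^2\le k$. We have $D\le n^b$ by (9), and the costs are polynomially bounded in $n$. Since $k$ is fixed, $n=O(N^{2/b})$.

The network is built in time $2^{O(\nu/p)}$. Each oracle call is answered in time polynomial in $\nu$ and in the length of its argument. As $\sqrt{k/b}\le14p$,

$$n^{\gamma\sqrt{kb}}=O(N^{28\gamma p})=O(9^{28\gamma\nu}).$$

An algorithm as in (ii) would thus decide 3-colourability in time $2^{O((\gamma+1/p_0)\nu)}$, with an absolute constant in the exponent. Choosing $p_0$ large and then $\gamma$ small contradicts ETH. □
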